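# Cost-Optimal AI Model Evaluation with an Imperfect Model of the Raters

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-optimal evaluation policies are computed from a model of how cheap raters relate to an expensive one. A small error in that model can make them arbitrarily inefficient. We determine what an imperfect model is worth, for any number of raters queried in any adaptive order.

Suppose that the model $Q$ is within Hellinger distance $\delta$ of the truth and that a strong label costs $c_h$. Let $V^*(Q)/B$ be the error that the best unbiased design would have at budget $B$ if $Q$ were exact. We prove that the minimax mean squared error over all procedures is of order $(V^*(Q)+c_h\delta^2)/B$. This holds for every $Q$, with universal constants, once the budget covers $8/\delta^2$ fully rated examples. Our main theorem sharpens the leading constant to one: every unbiased design can be made robust to model error at no first-order cost. It follows that $\sqrt{V^*}$ is Lipschitz in Hellinger distance, uniformly in the number of raters, and that learning an optimal design reduces to density estimation.

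## 1 Introduction

Evaluating a generative AI system means deciding which ratings to pay for. Automatic judges are cheap but biased, while trusted labels are expensive. Angelopoulos et al. [1] derived the best sampling policy for combining one rater of each kind under a budget. Their policy depends on the unknown distribution of the ratings. In practice it is computed from a related dataset, a short burn-in, or the judge's own confidence. They identify the inaccuracy of these substitutes as a central obstacle.

In this paper, we make that inaccuracy part of the problem. Informally, we solve:

$$
\begin{aligned}
\text{minimize}\quad&\text{the worst error over all distributions within }\delta\text{ of our model},\\
\text{subject to}\quad&\text{spending at most }B.
\end{aligned}
$$

We allow any number of raters, and each query may depend on all earlier answers. Optimal designs in this generality are mixtures of decision trees with no known closed form. It is therefore unclear whether their savings can survive a small error in the model. We show that they always can.

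**Related work.** Prediction-powered inference [2] and active statistical inference [3] underlie the estimator of [1]. Cowen-Breen et al. [4] allocate a budget across subsets of several predictors and prove minimax optimality when the covariance is known. Brawand et al. [5] route each input to a subset of predictors. They prove asymptotic normality when sampling probabilities are bounded below, and list calibration error and drift as limitations.

The closest work on robustness is by Li, Zrnic and Candès [6]. For one predictor, they interpolate between active and uniform sampling and give asymptotic guarantees. Keeping a sampling probability away from zero is also the idea behind defensive importance sampling [7] and implicit exploration [8]. These methods modify an inverse probability weight, which a general design need not have.

Efficiency bounds for adaptive experiments [9, 10] are asymptotic. For a fixed observation scheme, finite-sample minimax errors of linear functionals over convex models are described by a modulus of continuity [11, 12]. Neither theory says how the optimal cost changes with the distribution when the queries are also optimized.

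**Contributions.** We prove four results.

1. An explicit wrapper makes any unbiased design robust while losing a constant factor (Proposition 1).
2. The constant factor can be removed, for every design (Theorems 2 and 3). This is the main result.
3. The resulting designs are nearly minimax at finite budgets among all procedures, including biased ones and ones that learn across inputs (Theorem 4).
4. A density estimate from a burn-in can be converted into a nearly optimal design (Corollary 5).

We assume no lower bound on sampling probabilities and no calibration or independence of the raters.

## 2 Robust annotation designs

### 2.1 Basic notation

A *record* is $Z=(X,G_1,\dots,G_K,H)\sim P$. The input $X$ lies in a countable set, and each rating lies in a finite set. The possible values of the strong rating $H$ lie in $[0,1]$ and include $0$ and $1$. We write $h(z)$ for the last coordinate of $z$. The target is $\theta(P)=\mathbb E_P[H]$.

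Drawing $X$ costs $c_0$, buying $G_i$ costs $c_i\ge0$, and buying $H$ costs $c_h$, where $0<c_0\le c_h$. Each rating is paid for at most once. We choose units so that a full record costs one:
$$c_0+c_1+\dots+c_K+c_h=1 .$$
The letters $C$ and $c$ denote positive universal constants that may change between lines. They do not depend on $K$, the costs, or the sizes of the alphabets.

A *design* $D$ is a randomized algorithm that sees $X$, buys ratings one at a time, and outputs a number $\Delta$. For every record $z$, we require that $\Delta$ have finite variance and that
$$\mathbb E[\Delta\mid Z=z]=h(z).$$
The estimator of [1] is the case in which a weak rating $G\in[0,1]$ is part of $X$. It buys $H$ with probability $\pi(X)$ and then outputs $G+(H-G)/\pi(X)$, and otherwise outputs $G$. Adaptive cascades, the routers of [5], and randomized versions of the allocations in [4] are also designs.

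Let $\kappa$ be the amount that $D$ spends on ratings, and define
$$\mathsf{Cost}_P(D)=c_0+\mathbb E_P[\kappa],\qquad V_P(D)=\mathrm{Var}_P(\Delta)\,\mathsf{Cost}_P(D),\qquad V^*(P)=\inf_D V_P(D).$$
The quantity $V_P(D)/B$ is the objective of [1]. An error of at most $V_P(D)/(B-4)$ is attainable without ever exceeding the budget (Lemma 6).

We measure model error by the Hellinger distance
$$d(P,Q)^2=\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2 .$$
For example, suppose that $K=0$, that $H$ is binary, and that $Q$ treats a judge's score as the true value of $\mathbb P(H=1\mid X)$. If $Q$ has the correct input distribution, then $d(P,Q)^2$ is at most the judge's excess log loss.

An optimal design for $Q$ can fail at a nearby $P$. Suppose the judge errs with probability $u$ on half of the inputs under $Q$, and is uninformative on the rest. The policy of [1] samples the first half at a rate of order $\sqrt u$. If the true error probability there is $\delta^2\ge u$, then $d(P,Q)=O(\delta)$. Yet the variance is at least of order $\delta^2/\sqrt u$, which is unbounded as $u\to0$.

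### 2.2 Robustness up to a constant factor

Our first construction uses $D$ as a black box. Let $\theta=\theta(Q)$ and $s^2=\mathrm{Var}_Q(\Delta)<\infty$. If $s^2>1$, first replace $D$ by the average of $\lceil s^2\rceil$ independent runs on the same record, and recompute $s$. Put $T=\max\{1,s/\delta\}$.

A *trial* runs $D$. It is *cut* if its spending on ratings is about to exceed $c_h$, or if $|\Delta-\theta|>T$. Its value is $Y=0$ if it is cut, and $Y=\Delta-\theta$ otherwise. A cut trial always *fires*, and any other trial fires with probability $(1+Y^2)/(1+T^2)$.

The design $D'$ performs one trial, with value $Y_0$. If the trial does not fire, $D'$ outputs $\theta+Y_0$. Otherwise it buys $H$, performs new trials $Y_1,\dots,Y_\tau$ on the same record until one fires, and outputs
$$\theta+Y_0+\sum_{i=1}^{\tau}(H-\theta-Y_i).$$

**Proposition 1.** *For every $\delta\in(0,1]$, $D'$ is a design, and every $P$ with $d(P,Q)\le\delta$ satisfies*
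$$V_P(D')\le C\big(V_Q(D)+c_h\delta^2\big).$$

The waiting time $\tau$ supplies the unknown inverse firing probability, as in inverse binomial sampling [13]. On average, $D'$ performs two trials per input.

### 2.3 Robustness at no first-order cost

The savings reported for hybrid evaluation are themselves constant factors, so the loss in Proposition 1 could erase them. We now remove it.

For an exchange rate $\lambda>0$ between variance and cost, define the *loss* of $D$ on a record by
$$\ell_D(z)=\mathrm{Var}(\Delta\mid Z=z)+\lambda\,\mathbb E[\kappa\mid Z=z].$$

**Theorem 2.** *For every design $D$ and all $\lambda,t>0$, there is a design $D'$ such that*
$$\ell_{D'}(z)\le\frac{\ell_D(z)}{1+t\,\ell_D(z)}+C\lambda t\qquad\text{for every record }z. \tag{1}$$

No distribution appears in this statement. The new design is at most $C\lambda t$ worse on any record, and its loss never exceeds $1/t+C\lambda t$.

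**Remark.** For the estimator of [1], inequality (1) holds with $C=4$ for the explicit policy
$$\pi'=\frac{\min\{\pi,(\lambda c_h)^{-1/2}\}+2t}{1+2t}. \tag{2}$$

For a general design, the difficulty is that typical outputs on a record may average to something far outside $[0,1]$, offset by very rare and very large outputs. Removing the large outputs creates a large bias. Records with such a bias must be found and fully rated, and the search must be almost free on all other records. Our proof searches with runs that also count toward the estimate.

**Theorem 3.** *For every design $D$, distribution $Q$ and $\eta>0$, there is a design $D'$ such that, for all $P$ simultaneously,*
$$\sqrt{V_P(D')}\le\sqrt{V_Q(D)}+C\eta+\frac{d(P,Q)^2}{\eta}. \tag{3}$$
*Consequently, for all $P$ and $Q$,*
$$\big|\sqrt{V^*(P)}-\sqrt{V^*(Q)}\big|\le C\,d(P,Q). \tag{4}$$

> **Takeaways: Robust annotation designs.** Whatever a design achieves under a model can be achieved under every nearby distribution, up to an additive $O(\delta)$ in $\sqrt V$. The estimate remains exactly unbiased however wrong the model is.

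## 3 Comparing robust designs with all procedures

A design treats each input separately. A general *procedure with budget $B$* may draw i.i.d. inputs, buy their ratings in any order, return to earlier inputs, and output any estimate $\hat\theta$. Its only constraint is that it never spends more than $B$. Define
$$\mathsf{Error}^*(Q,\delta,B)=\inf_{\text{procedures}}\ \sup_{P:\,d(P,Q)\le\delta}\mathbb E_P\big[(\hat\theta-\theta(P))^2\big].$$

**Theorem 4.** *For every $Q$, every $\delta\in(0,1]$ and every $B>4$,*
$$\frac{\sqrt{V^*(Q)}-C\delta}{\sqrt B+2/\delta}\ \le\ \sqrt{\mathsf{Error}^*(Q,\delta,B)}\ \le\ \frac{\sqrt{V^*(Q)}+C\delta}{\sqrt{B-4}}. \tag{5}$$
*If $B\ge8/\delta^2$, then also*
$$c\,\frac{V^*(Q)+c_h\delta^2}{B}\ \le\ \mathsf{Error}^*(Q,\delta,B)\ \le\ C\,\frac{V^*(Q)+c_h\delta^2}{B}. \tag{6}$$
*Both upper bounds are attained by running one fixed design on each input.*

The bounds hold for each $Q$ separately. For small $\varepsilon$, (5) shows that the minimax error is $(1\pm O(\varepsilon))V^*(Q)/B$ whenever $\delta\le\varepsilon\sqrt{V^*(Q)}$ and $B\ge(\varepsilon\delta)^{-2}$. By (6), model error dominates once $c_h\delta^2$ exceeds $V^*(Q)$, and learning during the evaluation does not change this in the worst case.

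> **Takeaways: The value of an imperfect model.** The best possible error is of the order of an oracle term $V^*(Q)/B$ plus a model term $c_h\delta^2/B$. Larger promised savings require a proportionally smaller squared model error.

## 4 Estimating optimal designs from data

We apply these results to the two estimation strategies tested in [1].

**Policy transfer.** Let $Q$ be the distribution on a related task, and let $X$ contain only the features that the design reads. Theorem 3 then bounds the loss from transfer by the distance between the two tasks.

**Policy burn-in.** Without a related task, we can buy $m$ full records, estimate their distribution, and apply Theorem 3 to the estimate.

**Corollary 5.** *Let $\mathcal P$ be a family of $N\ge2$ distributions, let $1\le m<B-4$, and let $\delta\ge\sqrt{(\log N)/m}$. There is a procedure with budget $B$ that is unbiased under every $P$. Whenever $P$ is within $\delta$ of a member of $\mathcal P$, it satisfies*
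$$\mathbb E_P\big[(\hat\theta-\theta(P))^2\big]\le\frac{\big(\sqrt{V^*(P)}+C\delta\big)^2}{B-m-4}.$$

For example, take $K$ binary judges that are independent given a binary $H$, with constant $X$. Rounding the $2K+1$ parameters to multiples of $1/m$ allows $\delta^2=CK\log(m+1)/m$. Up to logarithms, $K/(\varepsilon^2V^*(P))$ burn-in records therefore yield a design within a factor $1+\varepsilon$ of the best adaptive design, although there are $2^{K+1}$ possible records.

For a fixed family containing $P$, taking $m$ of order $B^{2/3}$ gives excess error $O(B^{-4/3})$. This is the order found for stratified sampling in [14].

## 5 Conclusion

The savings of cost-optimal evaluation are stable under model error, for any collection of raters and any way of combining them. Theorem 4 gives their size at finite budgets.

Some limitations remain. Proposition 1 and policy (2) are easy to implement, but the general proof of Theorem 2 has a very large constant and gives no efficient algorithm. The additive terms in (3)–(5) are measured against the cost of a full record. They have the right order in the worst case when $c_h$ is a constant fraction of that cost, and we do not determine their best dependence on smaller $c_h$. We also treat only means and squared error.

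## Appendix A: Additional theoretical results

### A.1 Spending a fixed budget

The estimator in the next lemma is due to Pathak [15].

**Lemma 6.** *Let $B>4$. Run a design $D$ on fresh inputs until the total cost exceeds $B-1$, and average all outputs except the last. This spends at most $B$, is unbiased, and has variance at most $V_P(D)/(B-4)$.*

### A.2 Local improvement of a design

Fix an input $x$, so that only finitely many records are possible, and fix $\lambda>0$. A *routine* is defined like a design, but it need not be unbiased. For a routine $A$, put
$$m_A(z)=\mathbb E_z[\Delta],\qquad S_A(z)=\mathbb E_z[\Delta^2+\lambda\kappa].$$
Both quantities are linear under mixing, and a design has $\ell_D=S_D-h^2$. The routine $\mathsf{Null}$ buys nothing and outputs $0$.

The random seed of a routine determines one of finitely many decision trees, together with outputs at its leaves. Averaging the outputs over seeds with the same tree preserves the mean and cost, and does not increase the variance. We call the result *reduced*. A reduced design has finitely many possible outputs.

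A *move* at $D$ is a finite formal sum $\sum_ia_iA_i-aD$ with
$$a_i\ge0,\qquad \sum_ia_i=a,\qquad \sum_ia_im_{A_i}=ah.$$
Its *rate* is the function $\sum_ia_iS_{A_i}-aS_D$. For $0\le s\le1/a$, the mixture $(1-sa)D+s\sum_ia_iA_i$ is a design with loss $\ell_D+s\cdot\text{rate}$. Moves can be added and multiplied by positive constants.

**Lemma 7.** *There is a universal $C_0>0$ such that every reduced design $D$ has a move whose rate is at most $C_0\lambda-\ell_D(z)^2$ at every record $z$.*

## Appendix B: Proofs

### B.1 Proof of Proposition 1

The averaging step multiplies $V_Q(D)$ by at most $5/2$ and ensures that $s^2\le5/4$.

Fix a record. Let $\nu>0$ be the firing probability, and put $F=\mathbb E_z(\Delta-\theta)^2$ and $r=h-\theta-\mathbb E_zY$. By Wald's identity, the output $\Delta'$ has mean $\theta+\mathbb E_zY+\nu\cdot r/\nu=h$. Hence $D'$ is a design.

We bound $r^2/\nu$ in two ways. First, $r=\mathbb E_z[\Delta-\theta;\text{cut}]$, where $\Delta$ is the output of the uninterrupted run, so $r^2\le\nu F$. Second, $\nu\ge(1+\mathbb E_zY^2)/(1+T^2)$ and $r^2\le2(1+\mathbb E_zY^2)$, so $r^2\le2\nu(1+T^2)$.

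The correction term equals $\tau r-\sum_{i\le\tau}(Y_i-\mathbb E_zY)$. Wald's second identity and $\mathbb E\tau^2\le2/\nu^2$ give
$$\mathbb E_z(\Delta'-\theta)^2\le6\,\mathbb E_zY^2+8r^2/\nu\le C\min\{F,T^2\}.$$

The expected spending on ratings is at most $2\mathbb E_z\min\{\kappa,c_h\}+c_h\nu$. By Markov's inequality, $\nu\le\mathbb E_z\kappa/c_h+(1+2F)/T^2$. The expected spending is therefore at most
$$\min\big\{3c_h,\ 3\mathbb E_z\kappa+c_h(1+2F)/T^2\big\}.$$

Since $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise, every $f\ge0$ satisfies $\mathbb E_Pf\le2\mathbb E_Qf+2\delta^2\sup f$. Thus
$$\mathrm{Var}_P(\Delta')\le C\max\{s,\delta\}^2,\qquad \mathsf{Cost}_P(D')\le\min\big\{4c_h,\ C(\mathsf{Cost}_Q(D)+c_h/T^2+c_h\delta^2)\big\}.$$
Multiply these, using the first cost bound if $s<\delta$ and the second otherwise. ∎

### B.2 Proof of Theorem 2

A design can be specified separately for each input, so fix $x$. We integrate Lemma 7 by a Nagumo-type invariance argument. Let $\mathcal L$ be the set of vectors, indexed by records, that dominate the loss of some design.

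The set $\mathcal L$ is closed. To see this, take a sequence of reduced designs with bounded losses. Write $p_T^n$ for the weight of tree $T$ and $o_T^n$ for its leaf outputs. Then $p_T^n(o_T^n)^2$ is bounded at every leaf. Along a subsequence, $p^n\to p$, and $o_T^n$ converges whenever $p_T>0$. If $p_T=0$, then $p_T^no_T^n\to0$. The limit is therefore unbiased, and its loss is at most the limit inferior of the losses.

Put $f_t=\ell_D/(1+t\ell_D)+2C_0\lambda t$. Then $f_0\in\mathcal L$ and $\partial_tf_t\ge2C_0\lambda-f_t^2$.

Suppose that $f_t\ge\ell_E$ for a reduced design $E$. For small $s>0$, Lemma 7 gives a design with loss at most $\ell_E+s(C_0\lambda-\ell_E^2)$. This is at most $f_{t+s}$ for all small $s$. Indeed, at records with $\ell_E<f_t$ this follows from continuity, and at records with $\ell_E=f_t$ it follows by comparing derivatives.

Together with closedness, this shows that $f_t\in\mathcal L$ for all $t\ge0$. ∎

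**Verification of (2).** Write $\psi_t(a)=a/(1+ta)$. The loss of the estimator of [1] is $v+y$, where $v=(H-G)^2(1/\pi-1)$ and $y=\lambda c_h\pi$. Capping $\pi$ at $(\lambda c_h)^{-1/2}$ does not increase the loss, and it ensures that $y^2\le\lambda$.

Replacing the capped $\pi$ by $(\pi+2t)/(1+2t)$ turns $v$ into at most $\psi_{2t}(v)$. It turns $y$ into at most $y+2\lambda t\le\psi_{2t}(y)+4\lambda t$. Finally, concavity gives $\psi_{2t}(v)+\psi_{2t}(y)\le\psi_t(v+y)$. ∎

### B.3 Proof of Theorem 3

We may assume that $V_Q(D)<\infty$. Let $R^2=\mathrm{Var}_Q(\Delta)/\mathsf{Cost}_Q(D)$, or let $R=\eta$ if this variance is zero. Apply Theorem 2 with $\lambda=R^2$ and $t=\eta/R$. Write $d=d(P,Q)$.

For $a>0$, the Cauchy–Schwarz inequality gives
$$P(z)\le\Big(aQ(z)+\tfrac1t\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2\Big)\Big(\tfrac1a+t\Big).$$
Take $a=\ell_D(z)$, divide by $1/a+t$, and sum over the records where $a>0$. This gives $\mathbb E_P\psi_t(\ell_D)\le\mathbb E_Q\ell_D+d^2/t$.

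Let $\sigma_P$ be the standard deviation of $H$ under $P$. Since $\sigma_P=\min_{a\in[0,1]}\|(h-a)\sqrt P\|_2$, we have $|\sigma_P-\sigma_Q|\le d$. Put $v'=\mathbb E_P\mathrm{Var}(\Delta'\mid Z)$, so that $\mathrm{Var}_P(\Delta')=\sigma_P^2+v'$. Using $\mathsf{Cost}_P(D')\le1$ and then the AM–GM inequality,
$$
\begin{aligned}
2\sqrt{V_P(D')}&\le2\sqrt{(\sigma_Q^2+v')\,\mathsf{Cost}_P(D')}+2d\\
&\le\frac{\sigma_Q^2+\lambda c_0+\mathbb E_P\ell_{D'}}R+2d\\
&\le\frac{\sigma_Q^2+\lambda c_0+\mathbb E_Q\ell_D}R+\frac{d^2}\eta+C\eta+2d .
\end{aligned}
$$
The first term equals $\mathrm{Var}_Q(\Delta)/R+R\,\mathsf{Cost}_Q(D)$, which is at most $2\sqrt{V_Q(D)}+\eta$. Also $2d\le\eta+d^2/\eta$. This proves (3).

For (4), take $\eta=d$, take the infimum over $D$, and exchange $P$ and $Q$. ∎

### B.4 Proof of Theorem 4

For the upper bounds, start from a design that is nearly optimal for $Q$. Apply Theorem 3 with $\eta=\delta$, or Proposition 1, and then Lemma 6.

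For the lower bounds, fix a procedure whose root mean squared error is at most $M>0$ throughout the ball. We may assume that $\hat\theta\in[0,1]$ and that at least one input is drawn. At most $B/c_0$ inputs are drawn. We will extract a design from this procedure.

**Step 1: A distribution at which the bias is nearly flat.** Ekeland's principle [16] states the following. Let $f$ be continuous and bounded below on a complete metric space, let $e,\rho>0$, and suppose $f(Q)\le\inf f+e$. Then there is a point $P$ with $d(P,Q)\le\rho$ such that $f(P')\ge f(P)-(e/\rho)\,d(P,P')$ for all $P'$.

Apply it on the closed ball to the bias $\beta(P)=\mathbb E_P\hat\theta-\theta(P)$, with $e=2M$ and $\rho=\delta/2$. We obtain $P$ with $d(P,Q)\le\delta/2$ and
$$\beta(P')\ge\beta(P)-(4M/\delta)\,d(P,P')\qquad\text{for all }P'\text{ in the ball}. \tag{7}$$
Expectations in Steps 2 and 3 are under this $P$.

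**Step 2: Extracting a routine.** Consider the Doob martingale of $\hat\theta$. Its filtration starts with the random seed and reveals one input or one rating at each step. Let $W_i$ be the sum of the increments at steps that concern the $i$th record $Z_i$. The increments are orthogonal, so $\sum_i\mathbb EW_i^2\le\mathrm{Var}(\hat\theta)\le M^2$.

Given any history, the records are conditionally independent. An increment that concerns another record is therefore uncorrelated with every function of $Z_i$. Hence, for bounded $r$ with mean zero,
$$\frac{\partial}{\partial s}\mathbb E_{(1+sr)P}[\hat\theta]\Big|_{s=0}=\sum_i\mathbb E[\hat\theta\,r(Z_i)]=\sum_i\mathbb E[W_i\,r(Z_i)]. \tag{8}$$

Let $q_i$ be the probability that input $i$ is drawn, and let $\bar n=\sum_iq_i$. We define a routine $A$ by planting one record in a simulation, as in direct-sum arguments [17]:

1. Choose $i$ with probability $q_i/\bar n$.
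2. Simulate the procedure conditionally on input $i$ being drawn, an event independent of $Z_i$. Use the real record as $Z_i$, and generate the others from $P$.
3. Output $\Delta_A=\bar nW_i$. If the revealed part of the real record has probability zero under $P$, output $0$.

The output is bounded, has mean zero, and has second moment at most $\bar nM^2$. The expected cost, including $c_0$, is at most $B/\bar n$. The right side of (8) equals $\mathbb E[m_Ar]$.

**Step 3: Removing its bias.** Let $r=h-\theta(P)-m_A$, which is bounded and has mean zero. By (8), the derivative of $\beta$ along $(1+sr)P$ is $\mathbb E[(m_A-h)r]=-\mathbb Er^2$. Also $d(P,(1+sr)P)=s\sqrt{\mathbb Er^2}/2+o(s)$. Thus (7) gives $\mathbb Er^2\le(2M/\delta)^2$.

Now, with probability $a$, run $A$ and output $\theta(P)+\Delta_A/a$. Otherwise buy the full record and output $\theta(P)+r(Z)/(1-a)$. This is a design, so
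$$V^*(P)\le\min_{0<a<1}\Big(\frac{\bar nM^2}a+\frac{(2M/\delta)^2}{1-a}\Big)\Big(\frac{aB}{\bar n}+1-a\Big)=M^2\big(\sqrt B+2/\delta\big)^2. \tag{9}$$
Together with (4), this proves the lower bound in (5).

**Step 4: The model term.** Suppose that $B\ge8/\delta^2$, and let $\varepsilon=\sqrt{c_h}/(8\delta\sqrt B)\le1/4$. Obtain $P_\pm$ from $Q$ by replacing $H$, with probability $\delta^2/2$, by an independent $\mathrm{Bern}(1/2\pm\varepsilon)$ variable. Both distributions lie in the ball, because $d^2$ is at most twice the total variation distance. Their means differ by $\delta^2\varepsilon$.

Reveal all inputs and weak ratings for free, since these have the same law under $P_+$ and $P_-$. By convexity, each strong label contributes at most $(\delta^2/2)\cdot22\varepsilon^2$ to the Kullback–Leibler divergence between the transcripts. At most $B/c_h$ labels are bought, so the divergence is at most $11/64$. Pinsker's inequality and Le Cam's two-point bound give $BM^2\ge c\,c_h\delta^2$.

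By (9), $V^*(P)\le4BM^2$. Proposition 1, with $P$ and $Q$ exchanged, then gives $V^*(Q)\le C(V^*(P)+c_h\delta^2)\le CBM^2$. These two bounds prove the lower bound in (6). ∎

### B.5 Proof of Corollary 5

We use Birgé's theorem on estimation by robust tests [18]. For any family $\mathcal P$ of $N\ge2$ distributions, there is an estimator $\hat P\in\mathcal P$ based on $m$ samples with the following property. For all $P$ and $s>0$, with probability at least $1-e^{-s}$,
$$d(\hat P,P)^2\le C\Big(\min_{Q\in\mathcal P}d(P,Q)^2+\frac{\log N+s}m\Big).$$
Under our hypotheses, this gives $\mathbb E\,d(\hat P,P)^4\le C\delta^4$.

Choose $D$ with $\sqrt{V_{\hat P}(D)}\le\sqrt{V^*(\hat P)}+\delta$, and apply Theorem 3 with $Q=\hat P$ and $\eta=\delta$. By (3) and (4),
$$\sqrt{V_P(D')}\le\sqrt{V^*(P)}+C\big(\delta+d(\hat P,P)^2/\delta\big).$$
Minkowski's inequality gives $\mathbb EV_P(D')\le(\sqrt{V^*(P)}+C\delta)^2$. Apply Lemma 6 with budget $B-m$, conditionally on the burn-in. ∎

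### B.6 Proof of Lemma 6

Let $\Delta_i$ and $b_i\in[c_0,1]$ be the output and total cost on input $i$. Let $\tau=\max\{n:b_1+\dots+b_n\le B-1\}$, so that $\tau\ge2$. The event $\{\tau=n\}$ is symmetric in the first $n$ inputs. Hence $\mathbb E\hat\theta=\mathbb E\Delta_1=\theta(P)$.

Center the outputs. The same symmetry and $\mathbb E[\Delta_1\Delta_2]=0$ give
$$\mathrm{Var}(\hat\theta)=\mathbb E\Big[\frac{\Delta_1^2}\tau+\Big(1-\frac1\tau\Big)\Delta_1\Delta_2\Big]=\mathbb E\Big[\frac{(\Delta_1-\Delta_2)^2}{2\tau}\Big].$$
Let $\tau'=\max\{n:b_3+\dots+b_{n+2}\le B-3\}$. Then $1\le\tau'\le\tau$, and $\tau'$ is independent of $(\Delta_1,\Delta_2)$. So the variance is at most $\mathrm{Var}_P(\Delta)\,\mathbb E[1/\tau']$. Applying the symmetry argument to the costs gives
$$\mathsf{Cost}_P(D)=\mathbb E\Big[\frac{b_3+\dots+b_{\tau'+2}}{\tau'}\Big]\ge(B-4)\,\mathbb E[1/\tau'].\qquad∎$$

### B.7 Proof of Lemma 7

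A *run* is an independent execution of $D$ on the current record. All expectations are at a fixed record $z$, which we suppress. No routine below uses $z$ before it has bought every rating.

**Pooling.** We use a form of Rao–Blackwellization. Suppose that each routine $A_i$ in a move may *mark* its execution, based on what it has seen and on its coins. Define the measure
$$\alpha(\mathrm d\zeta)=\sum_ia_i\,\mathbb P(A_i\text{ marks and its output lies in }\mathrm d\zeta).$$
Let $|\alpha|$ be its mass and $b=b(z)$ its mean. On a marked execution, buy all remaining ratings and output $b(z)$ instead. The result is again a move, and its rate exceeds the old rate by at most
$$\lambda|\alpha|-\Gamma,\qquad\text{where }\Gamma=\int(\zeta-b)^2\,\alpha(\mathrm d\zeta). \tag{10}$$

**Case 1: $\lambda\le4$.** Start from the trivial move $aD-aD$ with $a$ large. Mark with probability $(1+\Delta^2)/a$, and pool. With $v=\mathrm{Var}(\Delta)$, we have $|\alpha|\le2+v$. As in Pearson's inequality between skewness and kurtosis,
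$$v^2=\big(\mathbb E[(\Delta-h)(\Delta-b)]\big)^2\le\mathbb E[(\Delta-h)^2(\Delta-b)^2]\le2\Gamma .$$
Since $\ell_D\le v+\lambda$, the rate is at most
$$\lambda(2+v)-v^2/2\le2\lambda+\lambda^2-v^2/4\le7\lambda-\ell_D^2/8.$$
Multiplying the move by $8$ finishes this case.

**Case 2: $\lambda>4$.** Let $R=\sqrt\lambda$ and $S=S_D\ge\ell_D$. *Flag* each run with probability $\min\{1,\Delta^2/\lambda+\kappa\}$, and let $w$ be the overall probability of a flag. Call a run *large* if $|\Delta|>R$. Define
$$p=\mathbb P(\text{large}),\qquad u=\mathbb E[\Delta^2;\text{large}],\qquad g=\mathbb E[\Delta;\text{large}],$$
$$y=\frac\Delta R\,\mathbf 1\{\text{not large}\},\qquad\mu=\mathbb Ey=\frac{h-g}R,\qquad\gamma=1+R|\mu|+Rw,\qquad\Phi=\lambda wS.$$
Each of $p$, $\mathbb E\kappa$ and $\mathbb Ey^2$ is at most $w$. Moreover, $\lambda w\le S\le u+2\lambda w$ and $g^2\le pu\le wS$. It follows that
$$\lambda^2w^2\le\Phi,\qquad S^2\le2u^2+8\Phi,\qquad|g|\le\gamma,\qquad\lambda\gamma^2\le9(\lambda+\Phi). \tag{11}$$

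*A move that gains $\Phi$.* Let $A$ make one run, make a second run unless the first is flagged, and output the sum. Let $A'$ buy the full record and output $\lambda wh/4$. Since $m_A=(2-w)h$, the sum
$$\lambda A+4A'+(\lambda-4)\mathsf{Null}-2\lambda D$$
is a move. We have
$$S_A\le(2-w)S+2h\,\mathbb E[\Delta;\text{not flagged}]\le(2-w)S+2+2\sqrt{wS}\le(2-w)S+6+wS/4.$$
Also $4S_{A'}\le\Phi/4+4\lambda$. The rate of this move is therefore at most
$$10\lambda-\Phi/2. \tag{12}$$

*A move that gains $S^2$.* This move needs the following screening lemma, which is proved in B.8.

**Lemma 8.** *There is a move with marks such that, at every record, its rate is at most $C\lambda\gamma$ and $|\alpha|\le C\gamma^2$. At records with $R|\mu|\ge1280(1+Rw)$, the measure $\alpha$ dominates a measure with mass at least $c\lambda\mu^2$ and second moment at most $C(\lambda+R\gamma S)$.*

Here the second moment of a measure means the integral of $\zeta^2$. We add three further marked moves to this one.

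(a) Replace unit mass of $D$ by the routine that buys $H$, outputs it, and always marks. The rate is at most $\lambda$. The marks have mass $1$ and second moment at most $1$.

(b) Take $\lambda(A+\mathsf{Null}-2D)$, where $A$ outputs the sum of two runs and marks if both are flagged. The rate is at most $2\lambda$. The marks have mass $\lambda w^2$ and second moment at most $4\Phi$.

(c) Take $a(A-D)$ with $a$ large, where $A$ makes one run and outputs its value $\Delta$. If this run is large, then with probability $\Delta^2/a$ the routine also makes a second run, and it marks if that run is large too. The rate is at most $\lambda u\,\mathbb E\kappa\le\Phi$. The marks have measure $p\,\zeta^2\,\mathbb P(\Delta\in\mathrm d\zeta,\text{ large})$, whose mass is $pu\le\Phi/\lambda$.

Pool all the marks of these four moves together. By (10) and (11), the resulting rate is at most $C(\lambda+\Phi)-\Gamma$.

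It remains to bound $\Gamma$ from below. By (a), (b) and Lemma 8, at every record $\alpha$ dominates a measure with mass at least $c\gamma^2\ge cg^2$ and second moment at most $C(\lambda+\Phi+R\gamma S)$. Integrating $b^2\le2(\zeta-b)^2+2\zeta^2$ against this measure gives
$$b^2g^2\le C(\Gamma+\lambda+\Phi+R\gamma S).$$
By (c) and the Cauchy–Schwarz inequality,
$$(u-bg)^2=\big(\mathbb E[\Delta(\Delta-b);\text{large}]\big)^2\le p\,\mathbb E[\Delta^2(\Delta-b)^2;\text{large}]\le\Gamma.$$
These two bounds and (11) give $S^2\le C(\Gamma+\lambda+\Phi+R\gamma S)$. Since $CR\gamma S\le S^2/2+C^2\lambda\gamma^2/2$, another use of (11) yields $S^2\le C(\Gamma+\lambda+\Phi)$.

The pooled move thus has rate at most $C(\lambda+\Phi)-cS^2$. Adding a constant multiple of the move in (12) cancels $\Phi$. Rescaling and using $\ell_D\le S$ proves Lemma 7. ∎

### B.8 Proof of Lemma 8

**Construction.** For each run, put $\xi=\min\{1,(\Delta^2/\lambda+1/R)^{1/2}\}$, so that $|y|\le\xi$. For $j\ge0$, let $\varepsilon_j=2^{-j}$. Using fresh coins, let a run *tick at level $j$* with probability $\min\{1,\xi^2/\varepsilon_j^4\}$. Let $\nu_j$ be the overall probability of such a tick. Put $y^{(j)}=y\,\mathbf 1\{\xi\le\varepsilon_j^2\}$ and $\mu_j=\mathbb Ey^{(j)}$. Then
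$$\nu_0\le w+1/R,\qquad\nu_{j+1}\le16\nu_j,\qquad\mathbb P(\xi>\varepsilon_j^2)\le\nu_j,\qquad\mathbb E(y^{(j)})^2\le\varepsilon_j^4\nu_j. \tag{13}$$
Let $J$ be the least index with $\varepsilon_J^4\le1/R$. Since $\xi^2\ge1/R$,
$$\nu_j\ge\frac1{16R\varepsilon_j^4}\ \text{ for }j\le J,\qquad\nu_j=1\ \text{ for }j\ge J. \tag{14}$$

Fix $1\le j\le J$, and write $\varepsilon=\varepsilon_j$ and $\nu=\nu_j$. The routine $A_j$ uses ticks at level $j$ and proceeds as follows.

1. Make two runs. Stop unless both tick.
2. Make runs until one ticks, and let $k$ be their number. Let $n$ be the power of two with $k\le\varepsilon n<2k$.
3. Make $k$ runs. Raise an *alarm* if the sum of their values $y^{(j)}$ has absolute value at least $\varepsilon$.
4. If there is no alarm, make $k$ more runs. If there is an alarm, make a *long block* of $4n$ runs with probability $k/(4n)$, and otherwise stop.

The routine $A_j'$ makes one run, and makes three more unless that run ticks. Each routine outputs the sum of all its runs.

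Let $\tau$ and $\tau'$ be their numbers of runs. Step 4 has conditional mean length $k$, and $\mathbb Ek=1/\nu$. Therefore
$$\mathbb E\tau+\mathbb E\tau'=(2+3\nu)+(4-3\nu)=6. \tag{15}$$
By Wald's identity, the following sum is a move:
$$\sum_{j=1}^J\lambda\varepsilon_j\,\big(A_j+A_j'+4\,\mathsf{Null}-6D\big).$$

Marks occur only in long blocks. Split a long block into four groups of $n$ runs. A group *passes* if the sum of its values $y$ has absolute value at least $1$. The fourth group *selects* the least $i\ge1$, if there is one, such that at least $i$ of its first $\lfloor i\varepsilon_in\rfloor$ runs tick at level $i$. The routine $A_j$ marks if the first three groups pass and the fourth selects $j$.

**The rate.** Write the output of $A_j$ as $\tau h+L$, and that of $A_j'$ as $\tau'h+L'$. By Wald's second identity and (15), $\mathbb EL^2+\mathbb EL'^2=6\,\mathrm{Var}(\Delta)$.

Identity (15) remains true when the law of each run is reweighted by $1+s(\Delta-h)$ for small $s$. Under this reweighting,
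$$\mathbb E_s\tau=\mathbb E\Big[\tau\prod_{i\le\tau}\big(1+s(\Delta_i-h)\big)\Big],$$
and likewise for $\tau'$. We may differentiate at $s=0$, because $\Delta$ is bounded and $\tau$ has exponential tails. This gives $\mathbb E[\tau L]+\mathbb E[\tau'L']=0$, so the cross terms cancel. The two routines together spend at most $6\mathbb E\kappa$ in expectation. Hence
$$S_{A_j}+S_{A_j'}-6S\le\mathbb E\tau^2+\mathbb E\tau'^2\le\mathbb E\tau^2+16.$$

By Markov's inequality and (13),
$$\mathbb P(\text{alarm}\mid k)\le k|\mu_j|/\varepsilon+\varepsilon\sqrt{k\nu}.$$
Using $kn\le2k^2/\varepsilon$ and $\mathbb E(k\nu)^3\le C$, we obtain
$$\varepsilon\,\mathbb E\tau^2\le C\varepsilon+C\nu^2\,\mathbb E\big[k^2\,\mathbb P(\text{alarm}\mid k)\big]\le C\varepsilon+C\frac{|\mu_j|}{\nu\varepsilon}.$$
The Cauchy–Schwarz inequality gives $|\mu_j|\le|\mu|+\sqrt{w\nu}$. By (14),
$$\frac{|\mu_j|}{\nu\varepsilon}\le16R|\mu|\varepsilon^3+4\varepsilon\sqrt{Rw}\le C\varepsilon\gamma.$$
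Summing over $j$ bounds the rate by $C\lambda\gamma$.

**Upper bound on the mass.** Let $W_{j,n}$ be $\lambda\varepsilon_j$ times the probability that $A_j$ starts a long block with parameter $n$. Markov's inequality and $\mathbb Ek^2\le2/\nu^2$ give
$$W_{j,n}\le\lambda\varepsilon\cdot\nu^2\cdot\mathbb P(k>\varepsilon n/2)\cdot\frac\varepsilon4\le\frac{2\lambda}{n^2}. \tag{16}$$
This bound holds even if the alarm requirement is dropped.

A group passes with probability $q_n\le\min\{1,n^2\mu^2+nw\}\le\min\{1,2n\gamma/R\}$. For fixed $n$, the selection rule does not depend on the routine, so the probabilities of selecting the different levels sum to at most one. Summing over powers of two,
$$|\alpha|\le\sum_n\frac{2\lambda}{n^2}\,q_n^3\le C\gamma^2 .$$

**Lower bound on the mass.** Suppose that $R|\mu|\ge1280(1+Rw)$. Let $n$ be the power of two with $640\le n|\mu|<1280$, and put $\rho_j=\nu_j\varepsilon_jn$. Then $nw<1$, $\rho_0<1$ and $\rho_{j+1}\le8\rho_j$. Splitting the range of $\xi$ at the points $\varepsilon_i^2$ gives
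$$|\mu-\mu_j|\le\sum_{i=1}^j\varepsilon_{i-1}^2\nu_i=\frac4n\sum_{i=1}^j\varepsilon_i\rho_i\le\frac4n\max_{1\le i\le j}\rho_i. \tag{17}$$
Since $|\mu_j|\le\varepsilon_j^2\to0$, there is a first index $j^*$ with $\rho_{j^*}\ge10$. We have $j^*\le J$, because $\rho_j$ decreases from $J$ onward. We also have $\rho_j\le80$ for all $j\le j^*$.

Call $j$ *good* if $1\le j\le j^*$ and $\rho_j\ge1/30$. For good $j$, (17) gives $|\mu_j|\ge320/n$. Thus $\varepsilon_j^2n\ge320$. In particular, $\varepsilon_jn$ is a power of two that is at least $640$, and $\nu_j\le1/2$.

For good $j$ and $\varepsilon_jn/2<k\le\varepsilon_jn$, the sum in step 3 has absolute mean at least $160\varepsilon_j$ and variance at most $80\varepsilon_j^4$. By Chebyshev's inequality, the alarm has probability at least $1/2$. Hence
$$W_{j,n}\ge\lambda\varepsilon\nu^2\cdot\frac{\varepsilon n}2\,\nu(1-\nu)^{\varepsilon n}\cdot\frac12\cdot\frac\varepsilon8\ge\frac{\lambda\rho_j^3\,4^{-\rho_j}}{32n^2}\ge\frac{c\lambda}{n^2}.$$
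Chebyshev's inequality also gives $q_n\ge1/2$.

Next consider the selection. A level $i$ with $\rho_i<1/30$ reaches its threshold with probability at most $(i\rho_i)^i/i!\le10^{-i}$. The count at level $j^*$ is binomial with mean at least $10j^*$, so it misses its threshold with probability at most $1/8$. A good level is therefore selected with probability at least $3/4$.

Let $\alpha'$ be the part of $\alpha$ that comes from good levels and this value of $n$. We have shown that $|\alpha'|\ge c\lambda/n^2\ge c\lambda\mu^2$.

**Second moment.** To bound $\int\zeta^2\,\alpha'(\mathrm d\zeta)$, drop the alarm and passing requirements, which can only increase it. Fix a good $j$, and condition on the level-$j$ tick pattern in steps 1 and 2. The runs remain independent, and they are of three kinds.

- Three runs are conditioned to tick. Each has second moment at most $S/\nu\le30nS$.
- Another $k-1$ runs are conditioned not to tick. Each has second moment at most $2S$ and absolute mean at most $2(1+\sqrt{\nu S})$.
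- At most $5n$ runs are unconditioned. Each has mean $h$ and second moment at most $S$.

Since $k\le n$ and $k\nu\le80$, the sum of all runs before the fourth group has second moment at most $C(nS+n^2)$. This sum is independent of the fourth group, whose own sum $U$ satisfies $\mathbb EU^2\le nS+n^2$. By (16),
$$\int\zeta^2\,\alpha'(\mathrm d\zeta)\le\frac{C\lambda}{n^2}\sum_{j\text{ good}}\mathbb E\big[nS+n^2+U^2;\ j\text{ is selected}\big]\le C\Big(\frac{\lambda S}n+\lambda\Big).$$
Finally, $\lambda/n\le\lambda|\mu|\le R\gamma$, so the second moment is at most $C(\lambda+R\gamma S)$. ∎
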